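# Approximately Normalized Iterative Hard Thresholding: A Sharp Stepsize Bound and Generic Convergence of Bounded Runs for Smooth Identifiable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximately normalized iterative hard thresholding (ANIHT) fits a nonlinear model $\Phi(x)$ to data $b$ over $s$-sparse vectors. Zhu showed that its accumulation points are stationary if the Jacobian is bounded and Lipschitz on sparse vectors and the stepsize cap is small. We remove the boundedness assumption and find the sharp bound on the cap. Under this bound, if $\Phi$ is also of class $C^{s+1}$, then for almost every $b$ the fitted values $\Phi(x^k)$ converge along every bounded run. The iterates of such runs converge too if $\Phi$ is at most countable-to-one on sparse vectors. Neither a Kurdyka–Łojasiewicz inequality nor a rank condition is needed. For analytic $\Phi$ and almost every $b$, the errors in the fitted values of bounded runs are summable, whatever the Łojasiewicz exponent. Examples show that the exceptional data cannot be removed and that the required smoothness must grow linearly with $s$.

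## 1. Introduction

Compressive sensing [1, 2] reconstructs a sparse vector from few linear measurements. In phase retrieval, sensor localization and other applications, the measurements are nonlinear. One observes $b=\Phi(x)+\eta$, where $\Phi:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $\eta$ is noise, and $x$ has at most $s$ nonzero entries, $1\le s<m<n$. This leads to the problem

$$
\min\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad \|x\|_0\le s, \tag{1}
$$

where $r(x)=\Phi(x)-b$. We write $J$ for the Jacobian of $\Phi$, so that $\nabla f=J^\top r$.

For linear measurements, Blumensath and Davies introduced iterative hard thresholding [3] and its normalized version [4]. Nonlinear problems were treated by Blumensath [5] and by Beck and Eldar [6]. Zhu [7] proposed ANIHT, which computes a normalized stepsize from the linearized model, caps it by a number $\bar\alpha$, and uses a line search only when the support changes. The main theorem of that paper [7, Theorem 7] states that the scaled steps tend to zero and that accumulation points are stationary. It requires a bounded and Lipschitz restricted Jacobian, and a cap so small that the normalized stepsize is never selected (Remark 3).

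More is now known about projected gradient methods that enforce descent at every iteration. Olikier and Waldspurger [8] proved stationarity of accumulation points on arbitrary closed sets under local smoothness. Convergence of the whole sequence is known under the Kurdyka–Łojasiewicz (KL) property [9], also without global Lipschitz constants [10, 11]. It is also known when an accumulation point is isolated [8], and under convexity with nondegeneracy [12]. For general $C^\infty$ objectives it fails [13].

Another line of work considers generic problems. The squared distance from almost every point to an immersed manifold is a Morse function [14, §6]. Lämmel and Shikhman proved that sparse stationary points are nondegenerate for generic objectives [15] and generic linear measurements [16]. Hu and Ye [17] obtained linear convergence for generic data in a class of polynomial least squares problems. These results do not cover a fixed smooth $\Phi$ whose Jacobian may lose rank. For such a map, stationary points can be degenerate and nonisolated for every $b$.

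Assume that $J$ has restricted Lipschitz constant $M$ and that $\bar\alpha M\|r(x^0)\|\le1$. We prove the following for the unmodified algorithm.

1. Accumulation points are stationary, with no bound on $J$ (Theorem 6). The constant $1$ cannot be increased.
2. If $\Phi\in C^{s+1}$, then for almost every $b$ the fitted values converge along every bounded run. So do the iterates if the fibers of $\Phi$ on sparse vectors are totally disconnected (Theorem 10). This is the main result, and it needs no KL property, convexity or rank condition.
3. If $\Phi$ is analytic, then for almost every $b$ every bounded run satisfies $\sum_k\|\Phi(x^k)-y^*\|<\infty$, where $y^*=\lim\Phi(x^k)$ (Theorem 11). The rates that hold for all $b$ can be arbitrarily slow powers of $k$.
4. For almost every $b$, full rank of the restricted Jacobian at one accumulation point gives linear convergence and finite identification of the support, with no extra smoothness (Theorem 12). Nondegeneracy, which is assumed in [7, Theorem 9(i)], becomes a conclusion.

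A statement for almost every $b$ holds with probability one whenever the noise has a density. It need not apply to noiseless data.

Section 2 describes the algorithm and proves these results. Section 3 gives applications and counterexamples, and Section 4 concludes.

## 2. Algorithm

Let $S=\{x:\|x\|_0\le s\}$. The projection $P_S(z)$ is the set of vectors obtained by keeping $s$ entries of $z$ of largest magnitude. For an index set $\Gamma$, let $E_\Gamma$ be the space of vectors supported in $\Gamma$. We write $\nabla_\Gamma f$ and $J_\Gamma$ for the corresponding entries of $\nabla f$ and columns of $J$. For $x\in S$ put

$$
\chi(x)=\|\nabla_{\operatorname{supp}x}f(x)\|,\qquad
U(x)=\max\{\|J(x)d\|:\|d\|=1,\ |\operatorname{supp}x\cup\operatorname{supp}d|\le2s\}.
$$

**Definition 1** ([6, 7]). A point $x^*\in S$ is *stationary* if $x^*\in P_S(x^*-\alpha\nabla f(x^*))$ for some $\alpha>0$.

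At such a point the gradient vanishes on the support, and it vanishes entirely if $\|x^*\|_0<s$. Hence

$$
\nabla_\Gamma f(x^*)=0\quad\text{whenever }\operatorname{supp}x^*\subseteq\Gamma,\ |\Gamma|\le s. \tag{2}
$$

The algorithm of [7] is as follows. Ties in $P_S$ are broken arbitrarily, and we omit the stopping test.

*Step 1.* Choose $x^0\in S$, $\bar\alpha>0$, $\sigma>0$ and $\beta\in(0,1)$. Set $k=0$.

*Step 2.* With $g=\nabla f(x^k)$ and $\Gamma=\operatorname{supp}x^k$, let $x^k(\alpha)\in P_S(x^k-\alpha g)$ and

$$
\hat\alpha_k=\min\left\{\bar\alpha,\ \frac{\|g_\Gamma\|^2}{\|J_\Gamma(x^k)g_\Gamma\|^2}\right\}. \tag{3}
$$

If $g_\Gamma=0$, take $\hat\alpha_k=\bar\alpha$.

*Step 3.* If $\operatorname{supp}x^k(\hat\alpha_k)=\Gamma$, set $\alpha_k=\hat\alpha_k$. Otherwise let $\alpha_k$ be the first of $\hat\alpha_k\beta,\hat\alpha_k\beta^2,\dots$ that satisfies

$$
\|r(x^k(\alpha))\|^2\le\|r(x^k)\|^2-\sigma\|x^k(\alpha)-x^k\|^2. \tag{4}
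$$

*Step 4.* Set $x^{k+1}=x^k(\alpha_k)$, increase $k$ and return to Step 2.

The following is Assumption 4 of [7]. It is in force throughout this section.

**Assumption 2.** There is $M\ge0$ such that $\|J(x)-J(y)\|\le M\|x-y\|$ whenever $|\operatorname{supp}x\cup\operatorname{supp}y|\le2s$.

Write $\rho_k=\|r(x^k)\|$ and $d^k=x^{k+1}-x^k$. We call a run *admissible* if

$$
\bar\alpha M\rho_0\le1. \tag{5}
$$

**Remark 3.** In [7] it is also assumed that $U(x)\le U_{2s}$ on $S$ and that $\bar\alpha<1/\tilde L$, where $\tilde L\ge U_{2s}^2+M\rho_0$. The quotient in (3) is then at least $1/U_{2s}^2>\bar\alpha$, so $\hat\alpha_k=\bar\alpha$ for all $k$. Condition (5) is weaker and allows the normalization to act. For linear $\Phi$ it allows every cap.

The first lemma bounds the norm of the residual before squaring it, as in Nesterov's modified Gauss–Newton method [18].

**Lemma 4.** *Let $x,x+d\in S$, $d\ne0$ and $\rho=\|r(x)\|$. Suppose that $A>0$, $A\ge M\rho$ and*

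$$\|r(x)+J(x)d\|^2\le\rho^2-A\|d\|^2.$$

*Then $\|r(x+d)\|<\rho$ and $\|r(x+d)\|^2\le\rho^2-(A-M\rho)\|d\|^2$.*

*Proof.* The hypothesis forces $\rho>0$. Put $a=\|r(x)+J(x)d\|$ and $e=M\|d\|^2/2$. Assumption 2 applies on the segment from $x$ to $x+d$ and gives $\|r(x+d)\|\le a+e$. Also

$$a\le\sqrt{\rho^2-A\|d\|^2}<\rho-\frac{A\|d\|^2}{2\rho}\le\rho-e.$$

Thus $a+e<\rho$, and $(a+e)^2=a^2+e(2a+e)\le a^2+2\rho e$. Both claims follow. ∎

**Lemma 5.** *An admissible run is well defined, and there is $c>0$ such that, for all $k$,*

$$
\beta\min\left\{\bar\alpha,\frac1{U(x^k)^2+M\rho_0+\sigma}\right\}\le\alpha_k\le\bar\alpha, \tag{6}
$$

$$
f(x^k)-f(x^{k+1})\ge c\|d^k\|^2,\qquad \alpha_k\chi(x^k)\le\sqrt2\,\|d^k\|. \tag{7}
$$

*Proof.* Assume inductively that $\rho_k\le\rho_0$, and evaluate $r$ and $J$ at $x^k$.

If the trial point keeps the support, then $d^k$ equals $-\alpha_kg_\Gamma$ on $\Gamma$ and vanishes elsewhere. By (3),

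$$\|r+Jd^k\|^2=\rho_k^2-2\alpha_k\|g_\Gamma\|^2+\alpha_k^2\|J_\Gamma g_\Gamma\|^2\le\rho_k^2-\|d^k\|^2/\alpha_k.$$

Lemma 4 with $A=1/\bar\alpha$ gives

$$\rho_{k+1}^2\le\rho_k^2-(1/\bar\alpha-M\rho_k)\|d^k\|^2, \tag{8}$$

and $\rho_{k+1}<\rho_k$ unless $d^k=0$.

For the line search, put $d=x^k(\alpha)-x^k$. Since $x^k\in S$, we have $\|d+\alpha g\|\le\|\alpha g\|$. Therefore

$$\|r+Jd\|^2\le\rho_k^2-\big(1/\alpha-U(x^k)^2\big)\|d\|^2.$$

By Lemma 4, test (4) holds whenever $1/\alpha\ge U(x^k)^2+M\rho_0+\sigma$. The search thus terminates, which completes the induction. Since $\hat\alpha_k\ge\min\{\bar\alpha,U(x^k)^{-2}\}$, we obtain (6).

The first nonzero step, if there is one, decreases the residual strictly. After that step the coefficient in (8) is bounded below by a positive number. Together with (4), this proves the first inequality in (7).

For the second, let $z=x^k-\alpha_kg$, and let $T$ be the set of $s$ indices kept by the projection. For $i\in\Gamma\cap T$ we have $\alpha_k|g_i|=|d_i^k|$. Match the indices $i\in\Gamma\setminus T$ with distinct indices $j\in T\setminus\Gamma$. For each matched pair,

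$$\alpha_k|g_i|\le|x_i^k|+|z_i|\le|x_i^k|+|z_j|=|d_i^k|+|d_j^k|.$$

Squaring and summing proves the claim. ∎

### 2.1. Convergence

For an admissible run, let $\Omega$ be the set of accumulation points and let $f^*=\lim f(x^k)$. The next theorem contains [7, Theorem 7].

**Theorem 6.** *Under Assumption 2, every admissible run has the following properties.*

(i) *$\sum_k\|d^k\|^2<\infty$. If $\sup_kU(x^k)<\infty$, in particular if the run is bounded, then $\|d^k\|/\alpha_k\to0$.*

(ii) *Every $x^*\in\Omega$ is stationary, and $f(x^*)=f^*$.*

*Proof.* Part (i) follows from (6), (7) and $f\ge0$. Suppose that $x^{k_j}\to x^*$. Then $U(x^{k_j})\le\|J(x^{k_j})\|$ is bounded, so by (6) we may assume that $\alpha_{k_j}\to\alpha>0$. By (i), $x^{k_j+1}\to x^*$. The graph of $P_S$ is closed, so $x^*\in P_S(x^*-\alpha\nabla f(x^*))$. Continuity gives $f(x^*)=f^*$. ∎

To pass from subsequences to the whole sequence, we use a form of Ostrowski's classical observation on sequences with vanishing steps.

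**Lemma 7.** *Suppose that $d^k\to0$. If $\{x^k\}$ is bounded, then $\Omega$ is connected. If $\Omega$ has an isolated point, or is nonempty and totally disconnected, then $\{x^k\}$ converges.*

*Proof.* Let $V$ be a nonempty compact set that is relatively open in $\Omega$. For small $\varepsilon>0$, the compact shell $\{x:\varepsilon\le\operatorname{dist}(x,V)\le2\varepsilon\}$ misses $\Omega$, so it is visited only finitely often. The sequence comes within $\varepsilon$ of $V$ infinitely often, and its steps are eventually too short to cross the shell. Hence $\operatorname{dist}(x^k,V)\to0$ and $V=\Omega$.

This proves the claims about bounded sequences and isolated points. For the last claim, recall that each point of a closed, totally disconnected subset of $\mathbb R^n$ has arbitrarily small compact, relatively open neighborhoods. ∎

We now show that, for most $b$, nearly stationary points with nearly equal objective values have nearly equal fitted values. The reason is that $f(x)-f(x')$ is affine in $b$, with gradient $\Phi(x')-\Phi(x)$. To make this quantitative, we use Yomdin's method of polynomial approximation [19]. The case $v\equiv1$ of the next lemma is his estimate for near-critical values of polynomials.

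**Lemma 8.** *Let $u,v$ be polynomials of degree less than $q$ on $\mathbb R^D$, let $Q$ be a closed cube of side $h$, and let $\varepsilon,\zeta,\delta>0$. Let $T$ be the set of $t\in\mathbb R$ for which some $w\in Q$ satisfies*

$$|u(w)-tv(w)|\le\varepsilon,\qquad\|\nabla u(w)-t\nabla v(w)\|\le\zeta,\qquad|v(w)|\ge\delta.$$

*Then $T$ has measure at most $C(D,q)(\varepsilon+\zeta h)/\delta$.*

*Proof.* Collect the coefficients, the cube and the three tolerances in a parameter $\lambda$. The conditions are semialgebraic in $(\lambda,t,w)$. By semialgebraic choice, a witness $w$ can be chosen as a semialgebraic function of $(\lambda,t)$. Put $e=u(w)-tv(w)$.

Apply $C^1$ cell decomposition to these functions and refine it by the signs of their $t$-derivatives. (For both tools see [20, Chapters 6 and 7].) This gives a number $K(D,q)$ with the following property. For every $\lambda$, the set $T$ consists of finitely many points and at most $K(D,q)$ open intervals, on each of which $e$ and all coordinates of $w$ are $C^1$ and monotone in $t$.

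On such an interval $I$,

$$v(w(t))=\langle\nabla u(w(t))-t\nabla v(w(t)),\,w'(t)\rangle-e'(t).$$

Taking absolute values, integrating and using monotonicity gives

$$\delta|I|\le\zeta\sum_{i=1}^D\int_I|w_i'|+\int_I|e'|\le\zeta Dh+2\varepsilon.\qquad∎$$

Fix an integer $R\ge1$, and let $h=2^{-j}$ with $j\ge0$. An *$h$-cell* is a closed dyadic cube of side $h$ in $E_\Gamma\cap[-R,R]^n$, labeled by its index set $\Gamma$, where $|\Gamma|\le s$. For $\Gamma=\emptyset$ the only cell is $\{0\}$. There are at most $Ch^{-s}$ such cells, with $C$ independent of $h$. We write $f_b$ for $f$ when $b$ varies.

**Lemma 9.** *Let $\Phi\in C^q$ with $q\ge2$. For $h$-cells $Q\subset E_\Gamma$, $Q'\subset E_{\Gamma'}$ and $\delta>0$, let $B(Q,Q',\delta)$ be the set of $b\in[-R,R]^m$ for which some $x\in Q$ and $x'\in Q'$ satisfy*

$$|f_b(x)-f_b(x')|\le h^q,\qquad\|\nabla_\Gamma f_b(x)\|+\|\nabla_{\Gamma'}f_b(x')\|\le h^{q-1},\qquad\|\Phi(x)-\Phi(x')\|\ge\delta.$$

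*This set has measure at most $Ch^q/\delta$, with $C$ independent of $h$, $\delta$, $Q$ and $Q'$.*

*Proof.* Define $B_i$ by replacing the last condition with $|\Phi_i(x)-\Phi_i(x')|\ge\delta/\sqrt m$. The sets $B_1,\dots,B_m$ are compact and cover $B(Q,Q',\delta)$.

Fix $i$ and all coordinates of $b$ except $t=b_i$. With $w=(x,x')\in Q\times Q'$,

$$f_b(x)-f_b(x')=\tfrac12\|\Phi(x)\|^2-\tfrac12\|\Phi(x')\|^2-\langle b,\Phi(x)-\Phi(x')\rangle=u(w)-tv(w),$$

where $v(w)=\Phi_i(x)-\Phi_i(x')$ and $u$ does not depend on $t$. The gradient of this function in $w$ is $(\nabla_\Gamma f_b(x),-\nabla_{\Gamma'}f_b(x'))$.

Replace $u$ and $v$ by their Taylor polynomials of degree $q-1$ at a vertex of $Q\times Q'$. Values change by at most $C_1h^q$ and gradients by at most $C_1h^{q-1}$. The constant $C_1$ is uniform in the cells and in the fixed coordinates of $b$.

If $\delta\ge2\sqrt m\,C_1h^q$, then, since $|t|\le R$, Lemma 8 applies with tolerances $C_2h^q$, $C_2h^{q-1}$ and $\delta/(2\sqrt m)$. Each section of $B_i$ thus has length at most $C_3h^q/\delta$, and Fubini's theorem gives the claim. For smaller $\delta$, the claim follows from the trivial bound $(2R)^m$. ∎

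**Theorem 10.** *Let Assumption 2 hold and let $\Phi\in C^{s+1}$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^m$, depending only on $\Phi$ and $s$, such that the following hold for every $b\notin\mathcal N$ and every admissible run.*

(i) *If $\{x^k\}$ is bounded, then $\{\Phi(x^k)\}$ converges.*

(ii) *Suppose that each fiber $S\cap\Phi^{-1}(y)$ is totally disconnected, for example at most countable. If $\{x^k\}$ has an accumulation point, then it converges to a stationary point.*

*Proof.* Take $q=s+1$ and fix $R$. For an $h$-cell $Q\subset E_\Gamma$ and $b\in[-R,R]^m$, define

$$D_Q(b)=\max\{\|\Phi(x)-\Phi(x')\|:\ x,x'\in Q,\ \nabla_\Gamma f_b(x)=\nabla_\Gamma f_b(x')=0,\ f_b(x)=f_b(x')\},$$

with $\max\emptyset=0$. These functions have a common upper bound $C_0$. For $\delta>0$, the set $\{D_Q\ge\delta\}$ is a compact subset of $B(Q,Q,\delta)$. By Lemma 9,

$$\int_{[-R,R]^m}D_Q(b)\,db\le\int_0^{C_0}\min\{(2R)^m,\,Ch^q/\delta\}\,d\delta\le C'h^{s+1}\big(1+\log(1/h)\big).$$

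Let $W_j(b)$ be the sum of $D_Q(b)$ over all $2^{-j}$-cells. Then $\int W_j\le C''2^{-j}(1+j)$, which is summable in $j$. Hence $W_j(b)\to0$ for almost every $b\in[-R,R]^m$. Let $\mathcal N$ be the union of the exceptional sets over all $R$.

Fix $b\notin\mathcal N$ and any real number $a$, and put

$$Z=\{x\in S:\chi(x)=0,\ f(x)=a\}.$$

Let $R\ge\|b\|_\infty$. Each $x\in Z\cap[-R,R]^n$ lies in a $2^{-j}$-cell labeled by $\operatorname{supp}x$. The points assigned to one cell $Q$ have an image under $\Phi$ of diameter at most $D_Q(b)$. For each $i$, the set $\Phi_i(Z\cap[-R,R]^n)\subset\mathbb R$ therefore has outer measure at most $W_j(b)$. Letting $j\to\infty$ and then $R\to\infty$ shows that $\Phi_i(Z)$ is null. A null interval is a point, so $\Phi$ is constant on every connected subset of $Z$.

The set $\mathcal N$ does not depend on $a$, so we may take $a=f^*$. Theorem 6 and (2) give $\Omega\subseteq Z$. In case (i), $\Omega$ is connected by Lemma 7. Thus $\Phi(\Omega)$ is one point, which is the limit of $\Phi(x^k)$. In case (ii), each connected subset of $\Omega$ lies in one fiber and so has at most one point. Lemma 7 gives convergence. ∎

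This proof uses only three facts about the sequence: its steps tend to zero, its accumulation points satisfy $\chi=0$, and they share one objective value. It therefore applies to any method on $S$ with these properties.

### 2.2. Rate of Convergence and Support Identification

With more smoothness, Lemma 9 gives an error bound whose exponent depends only on the smoothness and the sparsity.

**Theorem 11.** *Let Assumption 2 hold and let $\Phi\in C^q$ with $q>2s$. For almost every $b$ the following hold.*

(i) *For each $\gamma\in(0,1-2s/q)$ and each bounded subset of $S$, there is $C$ such that, for all $x,x'$ in that subset,*

$$\|\Phi(x)-\Phi(x')\|\le C\big(|f(x)-f(x')|+\chi(x)+\chi(x')\big)^\gamma. \tag{9}$$

(ii) *For each such $\gamma$, every bounded admissible run satisfies $\|\Phi(x^k)-y^*\|=O\big((f(x^k)-f^*)^{\gamma/2}\big)$, where $y^*=\lim\Phi(x^k)$.*

(iii) *If $\Phi$ is real analytic, every bounded admissible run satisfies*

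$$\sum_{k}\|\Phi(x^k)-y^*\|<\infty\qquad\text{and}\qquad\|\Phi(x^k)-y^*\|=o(k^{-1/2}).$$

*Proof.* (i) It suffices to treat rational $\gamma$ and the sets $S\cap[-R,R]^n$ with integer $R\ge\|b\|_\infty$. For $h=2^{-j}$, take the union of $B(Q,Q',h^{q\gamma})$ over all pairs of $h$-cells. By Lemma 9 its measure is at most $Ch^{q-2s-q\gamma}$, which is summable in $j$. By the Borel–Cantelli lemma, almost every $b$ avoids these unions for all $j\ge j_0(b)$.

Let $\Delta$ be the quantity in parentheses in (9). If $\Delta\le2^{-jq}$ with $j\ge j_0$, then $\|\Phi(x)-\Phi(x')\|<2^{-jq\gamma}$. Taking $j$ as large as possible, or letting $j\to\infty$ if $\Delta=0$, gives the bound $(2^q\Delta)^\gamma$. For $\Delta>2^{-j_0q}$, inequality (9) follows from the boundedness of $\Phi$ on the cube.

(ii) Put $e_k=f(x^k)-f^*$. For a bounded run, (6) and (7) give

$$\chi(x^k)^2\le C\|d^k\|^2\le C'(e_k-e_{k+1}). \tag{10}$$

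Apply (9) to $x^k$ and an accumulation point. This gives

$$\|\Phi(x^k)-y^*\|\le C(e_k+\|d^k\|)^\gamma\le C'e_k^{\gamma/2}. \tag{11}$$

(iii) Taking the union of the null sets over $q$, we may use (11) for every $\gamma<1$. If some $e_k=0$, the run is eventually constant, so assume that all $e_k>0$.

The Łojasiewicz inequality (see [13]) states that an analytic function $F$ satisfies $|F(x)-F(\bar x)|^\theta\le C\|\nabla F(x)\|$ near each point $\bar x$, for some $\theta<1$. Apply it to the finitely many functions $f|_{E_\Gamma}$ at the level $f^*$. By compactness, there is $\theta\in(1/2,1)$ with $e_k^\theta\le C\chi(x^k)$ for large $k$. By (10),

$$e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}(e_k-e_{k+1})\ge c>0.$$

Hence $e_k=O(k^{-\nu})$ with $\nu=1/(2\theta-1)>1$.

Choose $\gamma\in(2/(1+\nu),1)$. Then $\gamma\nu>1$, so $\sum e_k^\gamma<\infty$ and $e_k^{\gamma/2}=o(k^{-1/2})$. Hölder's inequality and (10) give

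$$\sum_{K\le k<2K}\|d^k\|^\gamma\le K^{1-\gamma/2}(Ce_K)^{\gamma/2}=O\big(K^{1-\gamma(1+\nu)/2}\big).$$

The exponent is negative, so these bounds are summable over $K=1,2,4,\dots$. Both claims now follow from (11). ∎

Where the restricted Jacobian has full rank, Assumption 2 alone is enough. The proof is a Lipschitz version of the classical argument for distance functions [14, §6].

**Theorem 12.** *Let Assumption 2 hold. For almost every $b$ the following is true. Suppose that an admissible run has an accumulation point $x^*$, and that $\operatorname{rank}J_\Gamma(x^*)=s$ for some $\Gamma\supseteq\operatorname{supp}x^*$ with $|\Gamma|=s$. Then $\operatorname{supp}x^k=\operatorname{supp}x^*=\Gamma$ for all large $k$, and $\|x^k-x^*\|=O(\kappa^k)$ for some $\kappa\in(0,1)$.*

*Proof.* Fix $\Gamma$ and a set $I$ of $s$ rows, with complement $I'$. On the open subset of $E_\Gamma\times\mathbb R^{I'}$ where the block $J_{I\Gamma}(x)$ is invertible, define

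$$\Theta(x,v)=\Big(\Phi_I(x)+J_{I\Gamma}(x)^{-\top}J_{I'\Gamma}(x)^\top\big(\Phi_{I'}(x)-v\big),\ v\Big)\in\mathbb R^I\times\mathbb R^{I'}.$$

This is a locally Lipschitz map between spaces of dimension $m$, and

$$\nabla_\Gamma f_b(x)=J_{I\Gamma}(x)^\top\big(\Theta_I(x,b_{I'})-b_I\big). \tag{12}$$

Call $(x,v)$ bad if $\Theta$ is not differentiable there, if its derivative is singular, or if $\operatorname{supp}x\ne\Gamma$. By Rademacher's theorem and the area formula [21], the image of the bad points is null. Exclude these images for all $\Gamma$ and $I$.

For the given $x^*$, choose $I$ with $J_{I\Gamma}(x^*)$ invertible. By (2) and (12), $\Theta(x^*,b_{I'})=b$, so $(x^*,b_{I'})$ is not bad. Thus $\operatorname{supp}x^*=\Gamma$, and every point of $S$ near $x^*$ has this support. Invertibility of the derivative and (12) give

$$\|x-x^*\|\le C\chi(x)\qquad\text{for }x\in S\text{ near }x^*. \tag{13}$$

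Hence $x^*$ is isolated in $\Omega$, and $x^k\to x^*$ by Lemma 7.

Since $\nabla_\Gamma f$ is locally Lipschitz on $E_\Gamma$ and vanishes at $x^*$, we have $e_k=f(x^k)-f^*\le C\|x^k-x^*\|^2$ for large $k$. Inequality (10) holds for every bounded admissible run, so (13) gives $e_k\le C'(e_k-e_{k+1})$. Thus $e_k$ decays geometrically. So does $\|x^k-x^*\|$, which is $O(\sqrt{e_k})$ by (10) and (13). ∎

## 3. Examples

We begin with the sensor localization and real phase retrieval models tested in [7]. Their Jacobians are affine, so Assumption 2 holds. However, $U$ is unbounded, so [7, Theorem 7] does not apply to them.

**Example 13 (applications).** For sensor localization, $\Phi_i(x)=\|x-p^i\|^2$ and $f$ is coercive. Suppose that the points $p^i_\Gamma$ affinely span $\mathbb R^s$ whenever $|\Gamma|=s$. This holds almost surely for independent Gaussian anchors. The rows $2(x-p^i)_\Gamma$ of $J_\Gamma(x)$ then always span $\mathbb R^s$. By Theorem 12, for almost every $b$, every admissible run converges linearly and identifies the support of its limit.

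For real phase retrieval, $\Phi_i(x)=\langle p^i,x\rangle^2$. Suppose that $m\ge2s-1$ and that any $s$ of the vectors $p^i_\Gamma$ are linearly independent whenever $|\Gamma|=s$. Then $f$ is coercive on $S$. A nonzero $x\in E_\Gamma$ is orthogonal to at most $s-1$ of the $p^i$, so $J_\Gamma(x)$ has rank $s$. The same conclusion therefore holds for admissible runs with $f(x^0)<f(0)$.

**Example 14 (the bound (5) is sharp).** Let $s=1$, $m=2$, $n=3$ and $\Phi(x)=(\cos x_1,\sin x_1)$. Here $M=1$ and $U\le1$. For $t\in(0,\pi)$ take

$$\lambda=2t/\sin t,\qquad b=(\lambda,0),\qquad\bar\alpha=1,\qquad x^0=(t,0,0).$$

Then $\nabla f(x)=(\lambda\sin x_1,0,0)$, and the quotient in (3) equals $1$. The support never changes, and $x^k=(-1)^kx^0$. Neither accumulation point is stationary.

The product $\bar\alpha M\rho_0=(1+\lambda^2-2\lambda\cos t)^{1/2}$ tends to $1$ as $t\to0$ and to infinity as $t\to\pi$. It therefore takes every value greater than $1$.

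In the remaining examples, $\Phi$ depends only on the first $s$ coordinates and has bounded first and second derivatives. We append zero measurements and unused variables so that $s<m<n$. We take $x^0$ supported in the first $s$ coordinates and $\bar\alpha$ small enough for (5). The projection then removes nothing, and by (6) the stepsizes lie between positive constants.

**Example 15 (the hypotheses of Theorem 10).** We use a variant of the spiral in [13]. In polar coordinates $(\varrho,\vartheta)$ on $\mathbb R^2$, put $\mu=1/(\varrho-1)$ and $\psi=\vartheta-\mu$ for $\varrho>1$. Choose a nonnegative $H\in C_c^\infty(\mathbb R^2)$ with

$$H=0\quad(\varrho\le1),\qquad H=e^{-\mu}\left(\tfrac75+\sin\psi\right)\quad(1<\varrho\le2).$$

With $G(\psi)=\frac75+\sin\psi+\cos\psi$, we have $\partial_\varrho H=\mu^2e^{-\mu}G(\psi)$ and $\partial_\vartheta H=e^{-\mu}\cos\psi$.

Consider steps $z^+=z-\tau\nabla H(z)$ with $0<\tau_1\le\tau\le\tau_2$, and follow the angle as a real variable. A step has length $O(\tau\mu^2e^{-\mu})$. Taylor's formula gives, as $\mu\to\infty$ and uniformly in $\psi$ and $\tau\le\tau_2$,

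$$\vartheta^+-\vartheta=-\tau e^{-\mu}(\cos\psi+o(1)),\qquad\psi^+-\psi=-\tau\mu^4e^{-\mu}(G(\psi)+o(1)).$$

On $[5\pi/4,4\pi/3]$ we have $\cos\psi\le-1/2$, and $G(5\pi/4)<0<G(4\pi/3)$. Start with $\psi$ in this interval and $\mu$ large. The increments of $\psi$ are small and point inward near both endpoints. By induction, $\psi$ stays in the interval, $\vartheta$ increases, and $\mu=\vartheta-\psi$ stays large.

If $\vartheta$ were bounded, then $\mu$ would be bounded, and the increments of $\vartheta$ would be bounded below by a positive number, a contradiction. Hence $\vartheta,\mu\to\infty$ while the steps tend to zero. The sequence accumulates on the whole unit circle.

In each of the following cases, ANIHT performs these steps in the variable $z$.

(a) *Exceptional data occur even for smooth injective immersions.* Let $s=2$, let $\Sigma$ be inverse stereographic projection from $\mathbb R^2$ into the unit sphere of $\mathbb R^3$, and let $\Phi=(1+H)\Sigma$. For $b=0$ we have $f=(1+H)^2/2$. Neither $x^k$ nor $\Phi(x^k)$ converges.

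(b) *Part (ii) needs a condition on the fibers.* Let $s=2$ and $\Phi=(1+H,0,0)$. Then $\nabla f=(1+H-b_1)\nabla H$. For every $b$ with $b_1<1$, there is a bounded admissible run that does not converge.

(c) *The smoothness must grow linearly with $s$.* Let $q\ge2$ and $s\ge2q+4$. Whitney [22] constructed a $C^q$ function $F$ on $\mathbb R^{q+1}$ that is nonconstant on an arc of critical points. Its critical values thus contain an interval $I$ of positive length, and we may take $F$ compactly supported. Let $\omega:\mathbb R^2\to\mathbb R^2$ be smooth, with $\omega(z)=z/\|z\|$ for $\|z\|\ge1/2$. Put

$$\Phi(\xi,\xi',z)=\big(F(\xi),F(\xi')\big)+(1+H(z))\,\omega(z).$$

Given $b\in I\times I\times\mathbb R^{m-2}$, start $\xi$ and $\xi'$ at critical points of $F$ with values $b_1$ and $b_2$. These variables never move, and in the variable $z$ we have $f=(1+H)^2/2+\text{const}$ near the run. The fitted values accumulate on a circle. Thus Theorem 10(i) is false with $C^q$ in place of $C^{s+1}$ whenever $2\le q\le(s-4)/2$.

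**Example 16 (the rates in Theorem 11).** Let $s=1$, let $p\ge4$ be even, and start at a small $x_1>0$. In both cases below $\partial_1f\asymp x_1^{p-1}$. The increments of $(x_1^k)^{2-p}$ therefore lie between positive constants, and $x_1^k\asymp k^{-1/(p-2)}$.

For $\Phi=(\sin^px_1,0)$ and every $b$ with $b_1<0$, the fitted error is of order $k^{-p/(p-2)}$. Since $p$ is arbitrary, summability of the errors in Theorem 11(iii) cannot be improved to summability of any fixed power less than $1$.

For $\Phi=(1+\sin^px_1)(\cos x_1,\sin x_1)$ and $b=0$, the fitted error is of order $k^{-1/(p-2)}$. So no power rate holds for all analytic models and all data.

## 4. Conclusion

For a restricted Lipschitz Jacobian, ANIHT has stationary accumulation points whenever $\bar\alpha M\|r(x^0)\|\le1$, and this bound is sharp. For $C^{s+1}$ models and almost all data, the fitted values of every bounded admissible run converge without a KL or rank assumption. The iterates converge as well when the model determines a sparse signal up to a totally disconnected ambiguity.

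The limits are shown to be stationary. We do not claim that they are local minimizers or that they equal the true signal. The least smoothness sufficient for Theorem 10(i) is of order $s$, but its exact value between about $s/2$ and $s+1$ remains open.
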